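\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumerate,booktabs,float}
\usepackage{algorithm,algorithmicx}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yin}{y_{\rm in}}

\begin{document}

\title{The Convergence Horizon of Relaxed Greedy Randomized Kaczmarz with Signal Averaging: Matching Bounds and an Exact Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a noisy linear system, the relaxed greedy randomized Kaczmarz (RGRK) method stalls at some distance from the solution. We determine this distance for $m\times n$ Gaussian systems. For $m\geq 2n$ and every noise vector, the squared horizon equals, up to constants, $1/n$ times the sum of the $n/\log(m/n)$ largest squared noise entries. When $m/n\to\infty$, we find the limiting error curve of the fully greedy method, and its plateau is an explicit large-deviation functional of the noise. For Gaussian noise the plateau is exactly that of randomized Kaczmarz, for every positive relaxation parameter. For other noise, averaging $N$ measurements need not reduce the squared error by $1/N$. While $N\ll\log(m/n)$, the factor is $1/N^2$ for Laplace noise, and there is no gain for uniform noise.
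\end{abstract}

\section{Introduction}
Consider a consistent linear system $Ax=b$ with $A\in\R^{m\times n}$ and solution $\hat x$. Suppose that only $\tilde A=A+E$ and $\tilde b=b+\varepsilon$ can be observed, so that one has to work with the doubly-noisy system
\begin{equation}\label{eq:sys}
\tilde Ax\approx\tilde b .
\end{equation}
The Kaczmarz method \cite{K} projects the iterate onto one equation at a time,
\begin{equation}\label{eq:kacz}
x_{k+1}=x_k-\frac{\tilde a_{i_k}^Tx_k-\tilde b_{i_k}}{\|\tilde a_{i_k}\|^2}\,\tilde a_{i_k}.
\end{equation}
The randomized Kaczmarz (RK) method \cite{SV} draws $i_k$ with probability proportional to $\|\tilde a_{i_k}\|^2$. Its mean squared error is asymptotically at most $\|E\hat x-\varepsilon\|^2/\sigma_{\min}^2(\tilde A)$ \cite{B1}.

The relaxed greedy randomized Kaczmarz (RGRK) method \cite{BW2} draws $i_k$ among the rows with large residuals, and a parameter $\theta$ sets the degree of greed. Zhang, Zeng and Zhang \cite{ZZZ} applied it to (\ref{eq:sys}). For unit rows, their estimate gives
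\begin{equation}\label{eq:zzz}
\limsup_{k\to\infty}\E\|x_k-\hat x\|^2\leq \frac{m^2\,\|E\hat x-\varepsilon\|^2}{\tilde\sigma_{\min}^2(\tilde A)},
\end{equation}
where $\tilde\sigma_{\min}$ is the least singular value over all row submatrices. They also introduced RGRK with signal averaging (RGRK-SA), which runs RGRK on the mean of $N$ measurements and divides the noise term by $N$. In their experiments on Gaussian systems, RGRK is about as accurate as RK, although (\ref{eq:zzz}) is far larger than the bound for RK.

Two questions remain open. What accuracy does greedy sampling really attain? How does this accuracy depend on $N$? Upper bounds cannot settle either question. The difficulty is that a greedy rule selects rows partly for their noise, and may select them again and again.

We answer both questions for Gaussian matrices. Put $L=\log(m/n)$, and let $|e|_{(1)}\geq|e|_{(2)}\geq\cdots$ be the ordered magnitudes of the entries of $e=\tilde b-\tilde A\hat x$. For $m\ge 2n$, every run of RGRK satisfies
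\begin{equation}\label{eq:main1}
\limsup_{k\to\infty}\|x_k-\hat x\|^2\asymp\frac1n\sum_{i\leq\lceil n/L\rceil}|e|_{(i)}^2 ,
\end{equation}
with constants depending only on $\theta$. We call the left side the \emph{horizon}.

To obtain the exact constant, we let $m/n\to\infty$ and follow the error for $tn/(2L)$ steps. We call its limit as $n\to\infty$ and then $t\to\infty$ the \emph{plateau}. Let $K$ be the cumulant generating function of the averaged noise, assumed symmetric and log-concave. For $\theta=1$ the plateau is, apart from an explicit bias due to $E$,
\begin{equation}\label{eq:main2}
h=\frac{K'(\lambda)}{\lambda},\qquad\text{where}\quad \frac32\lambda K'(\lambda)-K(\lambda)=\log\frac mn .
\end{equation}
The corresponding value for RK is the variance, which is the limit of $K'(\lambda)/\lambda$ at $\lambda=0$. For Gaussian noise the ratio does not depend on $\lambda$, so the two methods are equally accurate.

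\subsection{Contributions}
The paper has three main results.
\begin{enumerate}[(i)]
\item We bound the horizon of RGRK from above and below for every matrix of full column rank (see Theorem \ref{th1}). For Gaussian matrices the bounds match for each noise vector, including noise that depends on the matrix (see Corollary \ref{cor1}).
\item We derive the limiting error curve of the fully greedy method on a fixed noisy Gaussian system, without resampling or any assumption that the iterates are independent of the rows. For Gaussian noise we show that the plateau is the same for all $\theta\in(0,1]$ (see Theorem \ref{th2}).
\item We prove (\ref{eq:main2}) for RGRK-SA on doubly-noisy systems (see Theorem \ref{th3}). Depending on the tails of the noise, the plateau can scale as $N^{0}$, $N^{-1}$ or $N^{-2}$.
\end{enumerate}

\subsection{Organization}
Section \ref{sec2} reviews earlier work and fixes notation. Section \ref{sec3} proves the matching bounds. Section \ref{sec4} derives the error curve, and Section \ref{sec5} applies it to signal averaging. Section \ref{sec6} works out examples, and Section \ref{sec7} concludes.

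\section{The related work}\label{sec2}
\subsection{The sampling methods}
Rates for greedy rules on consistent systems appear in \cite{Nu,BW1,BW2,HM}. For noisy systems, the closest work besides \cite{ZZZ} is that of Haddock and Needell \cite{HN}. They treat Motzkin's method, which is the case $\theta=1$. For unit rows they obtain the horizon bound $(25m\sigma_{\min}^{-2}+8)\|e\|_\infty^2$. They also observe numerically that greed costs little accuracy under Gaussian noise and much under sparse noise. Formula (\ref{eq:main1}) accounts for both observations.

The horizon of RK is better understood. Upper bounds are given in \cite{Ne,ZF} and, for doubly-noisy systems, in \cite{B1,B2,GW}. An exact mean squared error formula is given in \cite{WAL}. Exact high-dimensional error curves are also known for multi-pass stochastic gradient descent \cite{PPAP,FW}. These exact results rely on sampling that ignores the residuals.

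\subsection{The denoising techniques}
The horizon of RK can be reduced by column projections \cite{ZF} or by averaging iterates \cite{EGW}. Repeated measurements are used in \cite{ZZZ}, and also in \cite{SR}, where fresh queries remove the selection bias of quantile methods. Our results quantify the selection bias of greedy methods when the same averaged data serve for both selection and update.

\subsection{Notation}
Let $V$ be the matrix with rows $v_i=\tilde a_i/\|\tilde a_i\|$, and let $\rho_i(x)=(\tilde a_i^Tx-\tilde b_i)/\|\tilde a_i\|$ be the normalized residual. A subscript $S$ restricts to the rows in $S$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|z\|_{(q)}$ for the Euclidean norm of the $\lceil q\rceil$ entries of $z$ that are largest in magnitude. We set $t_+=\max(t,0)$ and $\log_+t=(\log t)_+$. The letters $c,C$ without subscripts denote positive constants. Throughout, $L=\log(m/n)$.

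\section{The horizon of RGRK for doubly-noisy linear systems}\label{sec3}
Algorithm \ref{al1} states the method of \cite{BW2,ZZZ} in this notation.

\begin{algorithm}[H]
\caption{The RGRK method}\label{al1}
\begin{algorithmic}[1]
\State \textbf{Input}: $\tilde A$, $\tilde b$, $x_0$ and $\theta\in(0,1]$
\State \textbf{for} $k=0,1,2,\ldots$
\State \quad compute $\mu_k=\theta\|\rho(x_k)\|_\infty^2+(1-\theta)\|\tilde Ax_k-\tilde b\|^2/\|\tilde A\|_F^2$
\State \quad form $\mathcal U_k=\{i:\rho_i(x_k)^2\geq\mu_k\}$
\State \quad draw $i_k\in\mathcal U_k$ with probability proportional to $(\tilde a_{i_k}^Tx_k-\tilde b_{i_k})^2$
\State \quad set $c_k=\rho_{i_k}(x_k)$ and $x_{k+1}=x_k-c_kv_{i_k}$
\State \textbf{end for}
\end{algorithmic}
\end{algorithm}

If the residual vanishes, the iterate stays where it is. For every point $x'$ we have
\begin{equation}\label{eq:step}
c_k^2\geq\theta\|\rho(x_k)\|_\infty^2,\qquad
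\|x_{k+1}-x'\|^2=\|x_k-x'\|^2-c_k^2+2c_k\rho_{i_k}(x').
\end{equation}
Let $q$ be a positive integer such that
\begin{equation}\label{eq:rip}
\tfrac12\|\alpha\|\leq\|V_S^T\alpha\|\leq2\|\alpha\|\quad\text{for all $\alpha$ and all }|S|\leq q .
\end{equation}
The value $q=1$ is always admissible. Suppose that steps $k,\ldots,k'-1$ use a set $S$ of at most $q$ rows. These equations have common solutions. If $x'$ is the one nearest to $x_k$, then (\ref{eq:step}) gives
\begin{equation}\label{eq:fejer}
\sum_{j=k}^{k'-1}c_j^2=\|x_k-x'\|^2-\|x_{k'}-x'\|^2,\qquad
\|x_{k'}-x_k\|\leq2\|x_k-x'\|\leq4\|\rho_S(x_k)\| .
\end{equation}

The following proposition absorbs large noise entries into a shift of the reference point. It is a dual form of the robust null space property, and its proof uses the block decomposition familiar from compressed sensing \cite{FR}.

\begin{proposition}\label{prop1}
Under (\ref{eq:rip}), for every $f\in\R^m$ there is $w\in\R^n$ with $\|w\|\leq2\|f\|_{(q)}$ and $\|f+Vw\|_\infty\leq5\|f\|_{(q)}/\sqrt q$.
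\end{proposition}
\begin{proof}
Split any $\alpha\in\R^m$ into blocks $\alpha^0,\alpha^1,\ldots$ of $q$ entries, in order of decreasing magnitude. Then $\sum_{j\geq1}\|\alpha^j\|\leq\|\alpha\|_1/\sqrt q$. By (\ref{eq:rip}), $\|\alpha^0\|\leq2\|V^T\alpha\|+4\|\alpha\|_1/\sqrt q$. Hence
$$\langle f,\alpha\rangle\leq\|f\|_{(q)}\big(2\|V^T\alpha\|+5\|\alpha\|_1/\sqrt q\big).$$
The right side is the support function of the compact convex set of all $g-Vw$ with $\|w\|\leq2\|f\|_{(q)}$ and $\|g\|_\infty\leq5\|f\|_{(q)}/\sqrt q$. So $f$ lies in this set.
\end{proof}

\begin{theorem}\label{th1}
Assume (\ref{eq:rip}) and $\nu:=\min_{\|z\|=1}\|Vz\|_\infty>0$. Let $x_*$ be any point and put $H=\|\rho(x_*)\|_{(q)}$. Then every run of Algorithm \ref{al1} satisfies
$$\|x_k-x_*\|\leq\Big(1-\frac{\theta\nu^2}2\Big)^{k/2}\|x_0-x_*\|+\Big(4+\frac{41}{\nu\sqrt{\theta q}}\Big)H
\quad\text{and}\quad
\limsup_{k\to\infty}\|x_k-x_*\|\geq\frac{\theta H}{10}.$$
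\end{theorem}
\begin{proof}
Proposition \ref{prop1} gives a point $x'$ with $\|x'-x_*\|\leq2H$ and $\|\rho(x')\|_\infty\leq F:=5H/\sqrt q$. Put $a_k=\|x_k-x'\|$. If $a_k\geq8F/(\nu\sqrt\theta)$, then
$$|c_k|\geq\sqrt\theta(\nu a_k-F)\geq\tfrac78\sqrt\theta\,\nu a_k\geq7F ,$$
and (\ref{eq:step}) yields $a_{k+1}^2\leq a_k^2-\frac57c_k^2\leq(1-\theta\nu^2/2)a_k^2$. In every case $a_{k+1}^2\leq a_k^2+F^2$. By induction,
$$a_k^2\leq\max\big\{(1-\theta\nu^2/2)^ka_0^2,\ 65F^2/(\theta\nu^2)\big\},$$
which gives the upper bound.

For the lower bound, put $D=\limsup\|x_k-x_*\|$ and $r=\liminf\|\rho(x_k)\|_\infty$. By (\ref{eq:fejer}),
$$\sum_{j=k}^{k+q-1}c_j^2\leq4\sqrt q\,\|\rho(x_k)\|_\infty\|x_{k+q}-x_k\| .$$
Along a subsequence with $\|\rho(x_k)\|_\infty\to r$, we obtain $q\theta r^2\leq8\sqrt q\,rD$. Also $H\leq2\|x_k-x_*\|+\sqrt q\|\rho(x_k)\|_\infty$ for every $k$. Hence $H\leq2D+8D/\theta\leq10D/\theta$.
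\end{proof}

To evaluate $q$ and $\nu$ we use standard facts.

\begin{proposition}\label{prop2}
Let $G\in\R^{M\times n}$ have independent $\mathcal N(0,1)$ entries and rows $g_i$, and let $t\geq0$.
\begin{enumerate}[(i)]
\item {\rm(\cite{DS})} We have $\E\|G\|\leq\sqrt M+\sqrt n$. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt{\min(M,n)}+t$ of $\sqrt{\max(M,n)}$. A function of $G$ that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
\item {\rm(Relative Vapnik--Chervonenkis inequality \cite{AS}, for half-spaces)} Let $M>n$ and $P_t=P(\mathcal N(0,1)\geq t)$. With probability at least $1-4\big(\frac{2eM}{n+1}\big)^{n+1}e^{-MP_t/16}$, every unit vector $z$ satisfies $\langle g_i,z\rangle\geq t$ for at least $MP_t/2$ indices $i$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor1}
There are absolute constants $c,C$ with the following property. Let $\tilde A$ have independent $\mathcal N(0,1)$ entries, with $2n\leq m\leq e^{cn}$. With probability tending to one as $n\to\infty$, for all $\tilde b,x_*,x_0,\theta$ and all runs of Algorithm \ref{al1},
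$$\frac{c\,\theta^2}{n}\|\tilde Ax_*-\tilde b\|_{(n/L)}^2\leq\limsup_{k\to\infty}\|x_k-x_*\|^2\leq\frac{C}{\theta n}\|\tilde Ax_*-\tilde b\|_{(n/L)}^2 .$$
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop2}(i) with $t=2\sqrt{j\log(em/j)}$ to all sets of $j$ rows. With probability tending to one, for all $|S|=j\leq n$, every singular value $\sigma$ of $\tilde A_S/\sqrt n$ satisfies
\begin{equation}\label{eq:sv}
|\sigma-1|\leq3\sqrt{j\log(em/j)/n}.
\end{equation}
So all row norms are comparable to $\sqrt n$, and (\ref{eq:rip}) holds for some $q=q_0\asymp n/L$.

If $m/n$ exceeds a large constant, Proposition \ref{prop2}(ii) with $t=\sqrt L$ gives $\|\tilde Az\|_\infty\geq\sqrt L$ for all unit $z$. Otherwise $\|\tilde Az\|_\infty\geq\sigma_{\min}(\tilde A)/\sqrt m\geq c$. In both cases $\nu\geq c\sqrt{L/n}$. The norms $\|\cdot\|_{(q_0)}$ and $\|\cdot\|_{(n/L)}$ are comparable, so Theorem \ref{th1} gives the claim.
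\end{proof}

\begin{remark}
The corollary is uniform in $\tilde b$. If $A$ and $E$ are independent Gaussian matrices, it therefore applies after rescaling with $x_*=\hat x$, although the noise $E\hat x-\varepsilon$ depends on $\tilde A$.
\end{remark}

\section{The exact error curve of RGRK}\label{sec4}
We now let $n\to\infty$ with $\theta$ fixed. The noise is described by the profile of its order statistics.

\begin{assumption}\label{as1}
\begin{enumerate}[(i)]
\item $m/n\to\infty$ and $\log m\leq\sqrt n$.
\item $\tilde A$ has independent $\mathcal N(0,1)$ entries and $\tilde b=\tilde Ax_*+e$. The vectors $x_*,e,x_0$ are deterministic, and $\|x_0-x_*\|\to\yin\in(0,\infty)$. The rows are numbered so that $|e_1|\geq\cdots\geq|e_m|$.
\item There is a continuous function $Q$ on $[0,1]$ with $Q(0)>0$ such that
$$\frac{|e_{\lceil n(m/n)^p\rceil}|}{\sqrt{2L}}\to Q(p)\quad(0\leq p<1),\qquad
\sum_i\big(|e_i|-s\sqrt{2L}\big)_+^2=o(n)\quad(s>Q(0)).$$
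\item The function $R(y)=\max_{0\leq p\leq1}\{Q(p)+y\sqrt p\}$ satisfies $R(y)>Q(0)$ for all $y>0$.
\end{enumerate}
\end{assumption}

The function $Q$ is nonincreasing. The function $R$ is convex, strictly increasing and $1$-Lipschitz, and $R(y)\geq y$. Informally, $\sqrt{2L}\,R(y)$ is the $n$-th largest residual at distance $y$ from $x_*$. We write
$$\delta=2L/n,\qquad d_k=x_k-x_*,\qquad y_k=\|d_k\| .$$

\begin{theorem}\label{th2}
Let Assumption \ref{as1} hold and fix $t_0>0$. With probability tending to one, the following statements hold, the first three uniformly for $t=k\delta\leq t_0$.
\begin{enumerate}[(i)]
\item If $\theta=1$, then $y_k=y(t)+o(1)$, where $y$ is the unique solution of
\begin{equation}\label{eq:ode}
(y^2)'\in R(y)\big(R(y)-2y\,\partial R(y)\big),\qquad y(0)=\yin .
\end{equation}
Moreover $|y(t)-y_*|\leq e^{-t/4}|\yin-y_*|$, where $y_*$ is the unique minimizer of $R(y)^2/y$.
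\item If $Q(p)=\sigma\sqrt{1-p}$ and $\theta\in(0,1]$, then
$y_k^2=\sigma^2+(\yin^2-\sigma^2)e^{-\vartheta_kt}+o(1)$ for some $\vartheta_k\in[\theta,1]$.
\item For a given deterministic unit vector $a$, we have $|\langle a,d_k\rangle|\leq\yin e^{-\Lambda(t)}+o(1)$. Here $\Lambda(t)=\int_0^t\frac{R(y(s))-Q(0)}{y(s)}\,ds$ in case (i), and $\Lambda(t)=\theta t$ in case (ii).
\item Every run from every initial point satisfies $\limsup_ky_k\leq R^{-1}(2Q(0)/\sqrt\theta)+o(1)$.
\end{enumerate}
\end{theorem}

The proof compares two estimates. A counting argument limits how well the selected rows can be aligned with the past of the trajectory. The greedy rule forces them to use all of this allowance in the direction of the current error. This determines the drift, and it also shows that few rows are selected twice. We need two lemmas.

\subsection{Short blocks of projections}
Let $\kappa(j)=\max_{|S|\leq j}\|V_SV_S^T-I\|$. For $q\geq2$ put $\epsilon_q=\sum_{j\geq1,\,2^j<2q}\kappa(2^j)$, so that $\kappa(q)\leq\epsilon_q$. Under (\ref{eq:sv}), $\epsilon_q\to0$ whenever $\delta q\to0$. The first lemma holds for any order of the rows. Its proof uses the dyadic splitting of Rademacher and Menshov.

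\begin{lemma}\label{lem1}
Let $\epsilon_q\leq1/8$. Suppose that at most $q$ consecutive steps of (\ref{eq:kacz}) use the rows $S$ and lead from $x$ to $x^+=x-V_S^T\alpha$. Let $Z=\sum c_k^2$, and let $\bar c\in\R^S$ list the values of $c_k$ at the first use of each row. Then
$$\|\bar c-\rho_S(x)\|^2+\|\alpha-\bar c\|^2+\|\rho_S(x^+)\|^2+\big(Z-\|\bar c\|^2\big)\leq C\epsilon_qZ .$$
\end{lemma}
\begin{proof}
Write $\epsilon=\epsilon_q$. We first show, by induction on the number of steps, that $\|\bar c-\rho_S(x)\|\leq4\epsilon\sqrt Z$ and $\|\alpha\|\leq4\sqrt Z$. Both are clear for one step.

Number the steps from $0$. The steps before $k$ split into dyadic intervals $I$, at most one of each length. Each $I$ is the left half of a dyadic interval whose right half $I'$ contains $k$. Rows first used in $I'$ are not used in $I$. By induction, their inner products with the displacement over $I$ form a vector of norm at most $4\kappa(2|I|)(\sum_{k\in I}c_k^2)^{1/2}$. Sum the squares over the intervals of one length, and use the triangle inequality over the lengths. This proves the first claim.

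With $x'$ as in (\ref{eq:fejer}), we have $\|x-x'\|\leq\|\rho_S(x)\|/\sqrt{1-\epsilon}$. Hence
$$\|\alpha\|\leq\frac{2\|x-x'\|}{\sqrt{1-\epsilon}}\leq\frac{2(1+4\epsilon)}{1-\epsilon}\sqrt Z\leq4\sqrt Z,$$
which closes the induction. Finally,
$$Z+\|x^+-x'\|^2=\|x-x'\|^2\leq\|\bar c\|^2+C\epsilon Z .$$
The remaining bounds follow from $\rho_S(x^+)=V_S(x^+-x')=\rho_S(x)-V_SV_S^T\alpha$.
\end{proof}

\subsection{Alignment of the selected rows}
Put $T=\lceil t_0/\delta\rceil$ and $y_{\min}=\yin e^{-t_0}/2$. We stop the run at step $T$, or at the first $k$ with $y_k<y_{\min}$ if that comes earlier. Divide the steps into $B=O(\sqrt L)$ blocks of length $q=\lfloor nL^{-3/2}\rfloor$. The final blocks may be short or empty. A step is \emph{new} if its row has not been used before, and \emph{old} otherwise. Define
$$r_k=\frac{|c_k|}{\sqrt\delta},\quad u_k=\frac{\operatorname{sign}(c_k)\langle v_{i_k},d_k\rangle}{\sqrt\delta},\quad s_i=\frac{|\rho_i(x_*)|}{\sqrt\delta},\quad p_i=\frac{\log_+(i/n)}L,\quad\gamma_k=\frac{\log_+(|\mathcal U_k|/n)}L .$$
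Then $|r_k-u_k|=s_{i_k}$. By (\ref{eq:sv}), all row norms are $(1+o(1))\sqrt n$, and $\|V_S\|=O(1)$ for $|S|\leq T$. Assumption \ref{as1}(iii) and monotonicity give
\begin{equation}\label{eq:noise}
\max_{|S|\leq T}\ \delta\sum_{i\in S}(s_i-Q(p_i))_+^2=o(1).
\end{equation}
We also use the function
$$\Gamma(y,r)=\max_{0\leq p\leq1}\big\{p-(r-Q(p))_+^2/y^2\big\}.$$
It is continuous, and by Assumption \ref{as1}(iv) it has the sign of $R(y)-r$.

A \emph{family} is a list $\mathbf S=(S_0,\ldots,S_{B-1})$ of disjoint row sets of total size at most $T$. Let $W_l$ be the span of $d_0$, $a$ and the rows in $S_0,\ldots,S_{l-1}$. Let $\Phi_l$ be the sum of squares of the two largest singular values of $V_{S_l}$ restricted to $W_l$, and put $\Phi(\mathbf S)=\sum_l\Phi_l$. In \emph{the family of the run}, $S_l$ consists of the rows of the new steps in block $l$.

The next lemma combines sequential Gaussian conditioning, as in \cite{Bo}, with a union bound in the spirit of sample compression \cite{LW}.

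\begin{lemma}\label{lem2}
With probability tending to one, the following hold.
\begin{enumerate}[(a)]
\item The number $M$ of rows with $|\rho_i(x)|\geq r\sqrt\delta$ satisfies $L^{-1}\log_+(M/n)\geq\Gamma(y,r)-o(1)$. This is uniform in $r\geq0$ and in $x$ with $y=\|x-x_*\|$ in a compact subset of $(0,\infty)$.
\item Uniformly over all families, $\Phi(\mathbf S)\leq\delta\sum_l|S_l|+o(1)$.
\item The family of the run satisfies $\Phi(\mathbf S)\leq\delta\sum_{k\ {\rm new}}(p_{i_k}-\gamma_k)+o(1)$.
\item At most $o(T)$ old steps have $|\mathcal U_k|\geq n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $p<1$ and $\beta>0$ with $\beta^2<p$. Apply Proposition \ref{prop2}(ii) with $t=\beta\sqrt{2L}$ to the vectors $-\operatorname{sign}(e_i)\tilde a_i$ with $i\leq ne^{pL}$, taking $\operatorname{sign}(0)=1$. The expected count is $ne^{(p-\beta^2+o(1))L}\gg nL$. So for every $x$, at least $ne^{(p-\beta^2-o(1))L}$ rows satisfy $|\rho_i(x)|\geq\sqrt\delta\,(Q(p)+\beta y-o(1))$. Take a finite grid of pairs $(p,\beta)$. Round the maximizer $p$ in $\Gamma$ down, and round $\beta=(r-Q(p))_+/y$ up by at least one mesh width. Letting the mesh tend to zero slowly proves (a).

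(b) Fix a family and put $\zeta=L^{-1/4}$. Let $Y_l^2$ be defined like $\Phi_l$, with $\tilde A$ in place of $V$. Under (\ref{eq:sv}), $Y_l^2=(1+o(1))n\Phi_l$. Given the rows in $S_0,\ldots,S_{l-1}$, the variable $Y_l$ is a $1$-Lipschitz function of a standard Gaussian matrix of size at most $T\times(T+2)$. Its mean is at most $\mu=3\sqrt{T+2}$.

Put $Z=(Y_l-\mu)_+$. Then $Z^2/2$ is stochastically dominated by a standard exponential variable, and $Y_l^2\leq\mu^2/\zeta+Z^2/(1-\zeta)$. Conditioning block by block gives
\begin{equation}\label{eq:mgf}
\E F(\mathbf S)\leq\big(e^{\mu^2/(2\zeta)}/\zeta\big)^B=e^{o(n)},\qquad F(\mathbf S):=\exp\Big(\frac{(1-\zeta)^2}2\sum_lY_l^2\Big).
\end{equation}
Now give each row $i$ of the family a label $\ell_i\in\{0,\ldots,\lfloor L\rfloor\}$. Since $\sum_{i=1}^me^{-Lp_i}\leq n(L+1)$, we have
\begin{equation}\label{eq:count}
\sum_{\mathbf S,\ell}\ \prod_{i\in\mathbf S}e^{-Lp_i}\leq\sum_{j\leq T}\frac{(Bn(L+1)^2)^j}{j!}=e^{O(T\log L)}=e^{o(n)} .
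\end{equation}
By Markov's inequality, with probability tending to one, $F(\mathbf S)\prod_{i\in\mathbf S}e^{-Lp_i}\leq e^{o(n)}$ for all families. Take logarithms, divide by $n/2$, and use $p_i\leq1$.

(c) Condition on a matrix satisfying (\ref{eq:sv}). At step $k$, every row has probability at most $2/(\theta|\mathcal U_k|)$. Give the row of a new step $k$ the label $\lfloor L\gamma_k\rfloor$. Given the past, a step selects row $i$ with label $\ell_i\geq1$ with probability at most $2e^{-\ell_i}/(\theta n)$.

Sum over the steps at which the rows with positive labels could be selected, and use $2T/(\theta n)\leq1$. The probability that the run produces a given labeled family is then at most $\prod_ie^{-\ell_i}$. By (\ref{eq:mgf}) and (\ref{eq:count}), the expectation of $F(\mathbf S)\prod_ie^{\ell_i-Lp_i}$ for the family of the run, on the event (\ref{eq:sv}), is at most $e^{o(n)}$. Markov's inequality proves (c).

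(d) Given the matrix, the expected number of these steps is at most $2T^2/(\theta n)=o(T)$.
\end{proof}

The set $\mathcal U_k$ contains every row with $|\rho_i(x_k)|\geq|c_k|$. So for $y_k$ in a compact subset of $(0,\infty)$, part (a) implies
\begin{equation}\label{eq:greedy}
\gamma_k\geq\Gamma(y_k,r_k)-o(1),\qquad r_k\geq\sqrt\theta R(y_k)-o(1),\qquad r_k\geq R(y_k)-o(1)\ \text{ if }|\mathcal U_k|<n .
\end{equation}

\subsection{Proof of Theorem \ref{th2}}
Fix any sequence of outcomes for which Lemma \ref{lem2} and the estimates in the proof of Corollary \ref{cor1} hold. The rest of the argument is deterministic. Let $z_l$ be the value of $d_k$ at the start of block $l$. The sets $S_l$ and spaces $W_l$ refer to the family of the run, so $z_l\in W_l$.

\medskip\noindent\emph{Step 1: A priori bounds.}
Theorem \ref{th1} and Assumption \ref{as1}(iii) give $y_k=O(1)$, and hence $\|\rho(x_k)\|_{(q_0)}=O(1)$. Applying (\ref{eq:fejer}) to $O(1)$ intervals of length $q_0$ gives $\sum_{k<T}c_k^2=O(1)$. We claim that
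\begin{equation}\label{eq:reg}
\max_{k\leq T}\|\rho(x_k)\|_{(q')}=o(1)\quad\text{whenever }\delta q'\to0 .
\end{equation}
Choose $q''$ with $q''/q'\to\infty$ and $\delta q''\to0$. If $k\geq q''$, some $j\in[q',q'']$ has $jc_{k-j}^2\leq C/\log(q''/q')$. Then $\|\rho(x_{k-j})\|_{(j)}^2\leq jc_{k-j}^2/\theta=o(1)$. By (\ref{eq:fejer}), $\|x_k-x_{k-j}\|=o(1)$, and the claim follows for this $k$. If $k<q''$, argue in the same way from $x_0$. Here $\|\rho(x_0)\|_{(q'')}=o(1)$, by (\ref{eq:noise}) and Lemma \ref{lem2}(b) for a single set.

In particular, $\|d_k-z_l\|=o(1)$ uniformly for $k$ in block $l$.

\medskip\noindent\emph{Step 2: The new steps attain the bound of Lemma \ref{lem2}(c).}
Let $\omega_l$ be the norm of $V_{S_l}$ on $W_l\cap z_l^\perp$. Then $\Phi_l\geq\|V_{S_l}z_l\|^2/\|z_l\|^2+\omega_l^2$. By Lemma \ref{lem1}, the numbers $\langle v_{i_k},d_k-z_l\rangle$, over all new steps, have total square $o(1)$. Lemma \ref{lem2}(c) therefore gives
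$$\delta\sum_{k\ {\rm new}}\Theta_k+\sum_l\omega_l^2\leq o(1),\qquad\Theta_k:=u_k^2/y_k^2-p_{i_k}+\gamma_k\geq-1 .$$
By (\ref{eq:noise}), all but $o(T)$ new steps satisfy $u_k\geq r_k-Q(p_{i_k})-o(1)$. For such a step, either $|u_k|>2y_k$ and $\Theta_k>0$, or (\ref{eq:greedy}) gives
$$u_k^2/y_k^2\geq p_{i_k}-\Gamma(y_k,r_k)-o(1)\geq p_{i_k}-\gamma_k-o(1).$$
The negative parts of the $\Theta_k$ thus contribute $o(1)$, and we conclude that
\begin{equation}\label{eq:tight}
\delta\sum_{k\ {\rm new}}|\Theta_k|=o(1),\qquad\sum_l\omega_l^2=o(1).
\end{equation}

Call a new step \emph{good} if $|\Theta_k|\leq\xi_n$ and $s_{i_k}\leq Q(p_{i_k})+\xi_n$, where $\xi_n\to0$ slowly. By (\ref{eq:noise}) and (\ref{eq:tight}), the other new steps satisfy $\delta\sum(1+u_k^2+r_k^2)=o(1)$. On good steps $u_k$ and $r_k$ are bounded. Any limit point $(y,r,u,p,\gamma)$ of the values at good steps has $u\geq r-Q(p)$ and
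$$\Gamma(y,r)\geq p-(r-Q(p))_+^2/y^2\geq p-u^2/y^2=\gamma\geq\max\{\Gamma(y,r),0\}.$$
Equality holds throughout. Together with (\ref{eq:greedy}), this shows that $(r,u)$ belongs to
$$\mathcal M(y)=\big\{(r,(r-Q(p))_+):\ \sqrt\theta R(y)\leq r\leq R(y),\ p\text{ attains }\Gamma(y,r)\big\}.$$
The map $\mathcal M$ has a closed graph, and $0\leq u\leq y$ on $\mathcal M(y)$.

\medskip\noindent\emph{Step 3: New steps shrink the past by a scalar factor.}
Write $z_{l+1}=z_l-V_{S_l}^T\alpha_l-\Delta_l$, where $\Delta_l$ collects the contributions of rows first used in earlier blocks. Put
$$\lambda_l=\delta\sum_{k\text{ good, in block }l}r_k(u_k)_+/y_k^2 .$$
Then $0\leq\lambda_l=O(\delta q)\leq1$. Write the projection of $V_{S_l}^T\alpha_l$ onto $W_l$ as $\lambda_lz_l+f_l$. We claim that $\sum_l\|f_l\|=o(1)$.

The component of $f_l$ orthogonal to $z_l$ has norm at most $\omega_l\|\alpha_l\|$, and $\sum_l\|\alpha_l\|^2=O(1)$. The coefficient of $z_l$ in the projection is $\langle\alpha_l,V_{S_l}z_l\rangle/\|z_l\|^2$. By Lemma \ref{lem1}, the entries of $\alpha_l$ and $V_{S_l}z_l$ equal $c_k$ and $\langle v_{i_k},d_k\rangle$, up to errors of total square $o(1)$. The product of these two numbers is $\delta r_ku_k$. The claim now follows from Step 2 and the Cauchy--Schwarz inequality.

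Define $X_0=0$ and $X_{l+1}=(1-\lambda_l)X_l+\Delta_l$. For $w\in W_j$ and $l\geq j$, iteration gives
\begin{equation}\label{eq:shrink}
\big|\langle w,z_l+X_l\rangle-\pi_{j,l}\langle w,z_j+X_j\rangle\big|\leq\sum_{l'}|\langle w,f_{l'}\rangle|,\qquad\pi_{j,l}=\prod_{j\leq l'<l}(1-\lambda_{l'})\in[0,1].
\end{equation}

\medskip\noindent\emph{Step 4: Old steps are negligible.}
Put $\chi=(R(y_{\min})-Q(0))/4>0$. Suppose that $\|X_{j+1}\|\leq\chi$, and let $i\in S_j$ and $l>j$. Apply (\ref{eq:shrink}) to $v_i\in W_{j+1}$, with $\pi=\pi_{j+1,l}$. Up to an error of at most $\sum_{l'}|\langle v_i,f_{l'}\rangle|$,
$$\rho_i(x_*+z_l)+\langle v_i,X_l\rangle=(1-\pi)\rho_i(x_*)+\pi\rho_i(x_*+z_{j+1})+\pi\langle v_i,X_{j+1}\rangle .$$
We bound each term as $i$ ranges over all such rows.
\begin{itemize}
\item The error bounds have total square $o(1)$, since $\|V_S\|=O(1)$ and $\sum\|f_l\|=o(1)$.
\item The numbers $\rho_i(x_*+z_{j+1})$ have total square $o(1)$, by Lemma \ref{lem1}.
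\item We have $|\rho_i(x_*)|\leq Q(0)\sqrt\delta$ up to errors of total square $o(1)$, by (\ref{eq:noise}).
\item We have $|\langle v_i,X_{j+1}\rangle|\leq\chi\sqrt\delta$ up to such errors. To see this, split $X_{j+1}\in W_j$ along and orthogonal to $z_j$, and use (\ref{eq:tight}) and $u_k^2/y_k^2\leq1+|\Theta_k|$.
\end{itemize}
Hence there are $\zeta_i\geq0$, independent of $l$, with $\sum\zeta_i^2=o(1)$ and
\begin{equation}\label{eq:old}
|\rho_i(x_*+z_l)+\langle v_i,X_l\rangle|\leq(Q(0)+\chi)\sqrt\delta+\zeta_i .
\end{equation}

Let $D_l$ be the set of rows used in block $l$ and in exactly one earlier block. These sets form a family, and $X_l$ lies in the span of the rows in $D_0,\ldots,D_{l-1}$. Assume inductively that $\|X_l\|\leq\chi$ for $l\leq J$, and put $D=D_0\cup\cdots\cup D_J$.

Consider the first use of a row $i\in D_l$ within block $l$. By (\ref{eq:greedy}) and Lemma \ref{lem2}(d), it has $r_k\geq Q(0)+4\chi-o(1)$, with $o(T)$ exceptions in all. Lemma \ref{lem1} and (\ref{eq:old}) then give $|\langle v_i,X_l\rangle|\geq3\chi\sqrt\delta$, up to errors of total square $o(1)$. Comparing with Lemma \ref{lem2}(b) for the family $(D_0,\ldots,D_J)$, we get
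$$3\chi\sqrt{\delta|D|}-o(1)\leq\Big(\sum_{l\leq J}\|V_{D_l}X_l\|^2\Big)^{1/2}\leq\chi\sqrt{\delta|D|}+o(1).$$
So $\delta|D|=o(1)$. The vector $X_{J+1}$ lies in the span of the rows in $D$. By (\ref{eq:rip}), (\ref{eq:old}) and (\ref{eq:reg}),
$$\|X_{J+1}\|\leq2\|V_DX_{J+1}\|\leq2\|\rho_D(x_*+z_{J+1})\|+o(1)=o(1).$$
None of the $o(1)$ bounds depends on $J$, so the induction continues through all blocks. Thus $\max_l\|X_l\|=o(1)$, and $\delta|D|=o(1)$ for $D=\bigcup_lD_l$.

We next show that $\sum_{k\ {\rm old}}c_k^2=o(1)$. Lemma \ref{lem1} handles repetitions within a block, and every other old step uses a row in $D$. By (\ref{eq:reg}), we can choose $q_1\geq q$ with $\delta q_1\to0$ and $\max_k\|\rho_D(x_k)\|^2=o(\delta q_1)$. Apply Lemma \ref{lem1} to the $O(1/(\delta q_1))$ consecutive intervals of length $q_1$. The steps that use a row in $D$ contribute at most
$$C\max_k\|\rho_D(x_k)\|^2/(\delta q_1)+O(\epsilon_{q_1})=o(1).$$
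Since $r_k\geq\sqrt\theta Q(0)-o(1)$, there are only $o(T)$ old steps.

\medskip\noindent\emph{Step 5: The limit.}
Apply Proposition \ref{prop1} to the part of $\rho(x_*)$ that exceeds $(Q(0)+\xi_n)\sqrt\delta$ in magnitude, with $\xi_n\to0$ slowly. This gives a point $x'$ with
\begin{equation}\label{eq:shift}
\|x'-x_*\|=o(1),\qquad\|\rho(x')\|_\infty\leq(Q(0)+o(1))\sqrt\delta .
\end{equation}
Sum (\ref{eq:step}) for this $x'$. The steps that are not good contribute $o(1)$ in total. A good step contributes $\delta r_k(r_k-2u_k)+2c_k\langle v_{i_k},x'-x_*\rangle$. The last terms sum to $o(1)$, because good steps use distinct rows. Therefore, uniformly in $k$,
$$y_k^2=\yin^2+\delta\sum_{j<k,\ j\text{ good}}r_j(r_j-2u_j)+o(1).$$
The summands are bounded, and all but $o(T)$ steps are good. By the Arzel\`a--Ascoli theorem and Step 2, every subsequence has a further subsequence along which $y_{\lfloor t/\delta\rfloor}$ converges uniformly, up to the stopping time, to a Lipschitz function $y$ with
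\begin{equation}\label{eq:incl}
(y^2)'\in\operatorname{conv}\{r(r-2u):(r,u)\in\mathcal M(y)\}\quad\text{almost everywhere}.
\end{equation}
Since $r(r-2u)\geq-u^2\geq-y^2$, we have $y(t)\geq\yin e^{-t/2}>y_{\min}$. So for large $n$ the run is not stopped before step $T$.

(i) For $\theta=1$, the set $\mathcal M(y)$ consists of the pairs $(R(y),y\sqrt p)$ where $p$ attains $R(y)$. For such $p$ we have $\sqrt p\in\partial R(y)$, and (\ref{eq:ode}) follows. In the variable $z=\sqrt y$ it reads $z'\in-\frac18\partial\Psi(z)$, where
$$\Psi(z)=R(z^2)^2/z^2=\Big(\max_p\{Q(p)/z+z\sqrt p\}\Big)^2 .$$
This function is convex, so the solution is unique. It tends to infinity at $0$ and at $\infty$, so a minimizer $y_*$ of $R(y)^2/y$ exists. There $g_*=R(y_*)/(2y_*)\geq1/2$ belongs to $\partial R(y_*)$. For $y<\bar y$ with subgradients $g\leq\bar g$, convexity gives
$$(R(\bar y)-2\bar y\bar g)-(R(y)-2yg)\leq-\bar g(\bar y-y).$$
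Take one of the two points to be $y_*$, with subgradient $g_*$. At the other point $y$, the number $R(y)-2yg$ has the sign of $y_*-y$ and magnitude at least $|y-y_*|/2$. Hence $y_*$ is unique. Since $R(y)\geq y$, we also get $|y-y_*|'\leq-|y-y_*|/4$.

(ii) Here $R(y)^2=\sigma^2+y^2$. For $r\leq R(y)$, the maximizer in $\Gamma$ has $Q(p)=r\sigma^2/R(y)^2$. So $u=ry^2/R(y)^2$, and
$$r(r-2u)=\frac{r^2}{R(y)^2}(\sigma^2-y^2),\qquad\frac{r^2}{R(y)^2}\in[\theta,1].$$
Integrating (\ref{eq:incl}) proves (ii).

(iii) Apply (\ref{eq:shrink}) to $a\in W_0$, and use $\max_l\|X_l\|=o(1)$ and $\pi_{0,l}\leq\exp(-\sum_{j<l}\lambda_j)$. On $\mathcal M(y)$, the ratio $ru/y^2$ is at least $(R(y)-Q(0))/y$ in case (i), and at least $\theta$ in case (ii).

(iv) By Theorem \ref{th1}, every run eventually satisfies $y_k\leq C$. Fix $\xi>0$. If $y_k\geq R^{-1}(2Q(0)/\sqrt\theta)+\xi$, then (\ref{eq:greedy}) and (\ref{eq:shift}) give $|c_k|\geq2\|\rho(x')\|_\infty+c\sqrt\delta$. By (\ref{eq:step}), such a step lowers $\|x_k-x'\|^2$ by at least $c^2\delta$. No step raises it by more than $\|\rho(x')\|_\infty^2=O(\delta)$. This proves (iv). \qed

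\section{The RGRK method with signal averaging}\label{sec5}
Given measurements $A^j=A+E^j$ and $b^j=A\hat x+\varepsilon^j$ for $j=1,\ldots,N$, RGRK-SA \cite{ZZZ} runs Algorithm \ref{al1} from $x_0=0$ on their means $\bar A$ and $\bar b$. In the following model, $N$, $\sigma_E$, $\hat x$ and the noise law may depend on $n$.

\begin{assumption}\label{as2}
\begin{enumerate}[(i)]
\item $m/n\to\infty$, $\log m\leq\sqrt n$, and $\eta^2=\sigma_E^2/N$ is bounded.
\item The vector $\hat x$ is deterministic, and all entries of $A$, $E^j$ and $\varepsilon^j$ are independent. Those of $A$ are $\mathcal N(0,1)$, and those of $E^j$ are $\mathcal N(0,\sigma_E^2)$. Those of $\varepsilon^j$ have a common symmetric log-concave density.
\end{enumerate}
\end{assumption}

Define
$$K(\lambda)=\frac{\lambda^2\eta^2\|\hat x\|^2}{2(1+\eta^2)^2}+N\log\E\exp\Big(\frac{\lambda\,\varepsilon_1^1}{N\sqrt{1+\eta^2}}\Big).$$
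For $\lambda>0$ the function $\frac32\lambda K'-K$ increases strictly from $0$ and is at least $K/2$. By log-concavity, $K$ tends to infinity at the end of its domain. So (\ref{eq:main2}) determines $\lambda>0$ and $h$ uniquely.

\begin{theorem}\label{th3}
Let Assumption \ref{as2} hold, and let $\|\hat x\|^2/h$ stay in a compact subset of $(0,\infty)$. Let $\{x_k\}$ be generated by RGRK-SA with $\theta=1$. Then for every $\xi>0$,
$$\lim_{t\to\infty}\limsup_{n\to\infty}P\left(\Big|\,\|x_{\lfloor tn/(2L)\rfloor}-\hat x\|^2-h-\frac{\eta^4\|\hat x\|^2}{(1+\eta^2)^2}\Big|>\xi h\right)=0 .$$
If the $\varepsilon^j$ are Gaussian, the same holds for every fixed $\theta\in(0,1]$.
\end{theorem}
\begin{proof}
Rescale $\hat x$ and the $\varepsilon^j$ so that $h=1$. Gaussian regression gives $A=\bar A/(1+\eta^2)+\Xi$, where $\Xi$ is independent of $\bar A$ and has independent $\mathcal N(0,\eta^2/(1+\eta^2))$ entries. Dividing all equations by $\sqrt{1+\eta^2}$ does not change the iterates. It puts the system in the form of Assumption \ref{as1}(ii), with
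$$x_*=\frac{\hat x}{1+\eta^2},\qquad e=\frac{\Xi\hat x+\bar\varepsilon}{\sqrt{1+\eta^2}},$$
where $\bar\varepsilon$ is the mean of the $\varepsilon^j$. The entries of $e$ are independent of the matrix and of each other. They are symmetric and log-concave, with cumulant generating function $K$. We verify the rest of Assumption \ref{as1} along subsequences.

\emph{The profile.} For $p\leq1$ put
$$Q_n(p)=\frac1{\sqrt{2L}}\inf_{\mu>0}\frac{K(\mu)+L(1-p)}\mu .$$
This function is concave, nonincreasing and nonnegative. Since $K'(\lambda)=\lambda$ and $0\leq K(\lambda)\leq\lambda K'(\lambda)$, the number $p_*=\lambda^2/(2L)$ lies in $[1/3,1]$. At $p=p_*$ the infimum is attained at $\mu=\lambda$. Hence
\begin{equation}\label{eq:tangent}
Q_n(p)\leq\sqrt{p_*}+\frac{p_*-p}{2\sqrt{p_*}},\quad\text{with equality at }p=p_* .
\end{equation}
Pass to a subsequence along which $p_*$ and $\|x_*\|$ converge and $Q_n\to Q$ locally uniformly on $(-1,1)$. Extend $Q$ continuously to $p=1$. By monotonicity, (\ref{eq:tangent}) holds in the limit.

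It follows that $R(1)=2\sqrt{p_*}$ and $\sqrt{p_*}\in\partial R(1)$, so $y_*=1$. It also follows that $Q(0)>0$ and $R(1)-Q(0)\geq\sqrt{p_*}/2>1/4$. Concavity gives $Q(p)\geq(1-p)Q(0)$, which implies Assumption \ref{as1}(iv).

\emph{The order statistics.} Let $Y$ have the law of an entry of $e$ before sorting. Put $I(t)=-\log P(|Y|>t)$, which is convex with $I(0)=0$. Chernoff's bound gives
\begin{equation}\label{eq:chern}
I\big(\sqrt{2L}\,Q_n(p)\big)\geq L(1-p)-\log2 .
\end{equation}
For the converse we use a known comparison for log-concave laws (cf.\ \cite{BC}). Let $0<s<Q(p)$, $t=s\sqrt{2L}$, $\mu\in\partial I(t)$ and $0<\zeta<1$. The variable $I(|Y|)$ is standard exponential, and $\mu|Y|\leq\mu t-I(t)+I(|Y|)$. Therefore
$$K((1-\zeta)\mu)\leq(1-\zeta)(\mu t-I(t))+\log(1/\zeta).$$
For large $n$ we have $s\leq Q_n(p)$, so $(1-\zeta)\mu t-K((1-\zeta)\mu)\leq L(1-p)$. Taking $\zeta=1/L$ gives $I(t)\leq L(1-p+o(1))$.

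Apply this bound and (\ref{eq:chern}) at values slightly above and below $p$. Chebyshev's and Markov's inequalities for the binomial counts then give the first limit in Assumption \ref{as1}(iii), in probability. For $s>Q(0)$ and $t=s\sqrt{2L}$, we have $I(t)\geq L-\log2$ for large $n$. Convexity of $I$ gives
$$m\,\E(|Y|-t)_+^2\leq2me^{-I(t)}t^2/I(t)^2=O(n/L),$$
which yields the second limit. Along a further subsequence both limits hold almost surely, and we condition on $e$.

\emph{The error.} Theorem \ref{th2}(i) gives $|y(t)-1|\leq Ce^{-t/4}$. Since $R(1)-Q(0)>1/4$ and $R$ is $1$-Lipschitz, $\Lambda(t)\geq t/10-C$. These constants do not depend on the subsequence. The claim follows from Theorem \ref{th2}(iii) with $a=\hat x/\|\hat x\|$ and the identity
$$\|x_k-\hat x\|^2=y_k^2+2\langle d_k,x_*-\hat x\rangle+\eta^4\|\hat x\|^2/(1+\eta^2)^2 .$$
For Gaussian noise, $Q_n(p)=\sqrt{1-p}$, and Theorem \ref{th2}(ii) applies for every $\theta$.
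\end{proof}

\section{Examples}\label{sec6}
We evaluate the formulas for three noise laws. In each case the entries of $\varepsilon^j$ have variance $\sigma_\varepsilon^2$.

\subsection{The effect of $\theta$ and $N$}
\emph{Gaussian noise.} The function $K$ is quadratic, so $h=K''(0)$. For every $\theta\in(0,1]$, the plateau in Theorem \ref{th3}, including the bias, is
$$\frac{\sigma_E^2\|\hat x\|^2+\sigma_\varepsilon^2}{N+\sigma_E^2}.$$

\emph{Laplace noise, $\sigma_E=0$.} Here $K(\lambda)=N\log\varphi$ with $\varphi=(1-\sigma_\varepsilon^2\lambda^2/(2N^2))^{-1}$, and $\lambda K'(\lambda)=2N(\varphi-1)$. Thus
$$h=\frac{\sigma_\varepsilon^2}N\,\varphi,\qquad3(\varphi-1)-\log\varphi=\frac LN .$$
For $N=o(L)$ this gives $h\sim\sigma_\varepsilon^2L/(3N^2)$. We have $h\sim\sigma_\varepsilon^2/N$ if and only if $N/L\to\infty$.

\emph{Uniform noise on $[-M,M]$, $\sigma_E=0$.} Here $K(\lambda)=N\log\frac{\sinh(\lambda M/N)}{\lambda M/N}$, and $L\leq\frac32\lambda M$. If $N=o(L)$, then $\lambda M/N\to\infty$, so $K'(\lambda)\sim M$ and $K(\lambda)\sim\lambda M$. Hence $h\sim M^2/(2L)=3\sigma_\varepsilon^2/(2L)$, which does not depend on $N$.

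\subsection{Comparisons with RK}
For RK on $\tilde b=\tilde Ax_*+e$, averaging the identity in (\ref{eq:step}) over $i_k$ gives
$$\E\big[\|d_{k+1}\|^2\mid x_k\big]=\|d_k\|^2-\frac{\|\tilde Ad_k\|^2-\|e\|^2}{\|\tilde A\|_F^2}.$$
The limit points of $\E\|d_k\|^2$ therefore lie between $\|e\|^2/\sigma_{\max}^2(\tilde A)$ and $\|e\|^2/\sigma_{\min}^2(\tilde A)$. For Gaussian $\tilde A$ with $m/n\to\infty$, both are $(1+o(1))\|e\|^2/m$. Table \ref{tab1} compares the two methods.

\begin{table}[H]
\centering
\caption{Leading order of the plateau for $\sigma_E=0$ and $N=o(L)$}\label{tab1}
\begin{tabular}{lccc}
\toprule
noise & uniform & Gaussian & Laplace\\
\midrule
RK on the averaged data & $\sigma_\varepsilon^2/N$ & $\sigma_\varepsilon^2/N$ & $\sigma_\varepsilon^2/N$\\
RGRK-SA with $\theta=1$ & $3\sigma_\varepsilon^2/(2L)$ & $\sigma_\varepsilon^2/N$ & $\sigma_\varepsilon^2L/(3N^2)$\\
\bottomrule
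\end{tabular}
\end{table}

For an arbitrary noise vector, Corollary \ref{cor1} places the ratio of the RGRK horizon to the limiting mean squared error of RK between $c\theta^2/L$ and $Cm/(\theta n)$. For fixed $\theta$ both orders are attained, the first by noise of constant magnitude and the second by a single spike. A variance assumption alone therefore does not determine the accuracy of RGRK.

\section{Conclusions}\label{sec7}
The accuracy of greedy Kaczmarz methods on Gaussian systems is governed by the tails of the noise. Up to constants, the horizon is set by the $n/\log(m/n)$ largest noise entries, for every noise vector. On tall systems the plateau is given exactly by (\ref{eq:main2}), which shows when greed improves accuracy and how much signal averaging gains.

The exact results concern $O(n/\log(m/n))$ steps, with an arbitrarily large constant. For unlimited running time we have proved only Corollary \ref{cor1} and Theorem \ref{th2}(iv), and we do not know whether the long-run average error equals the plateau. The exact plateau also remains open for bounded $m/n$, and for $\theta<1$ with non-Gaussian noise.

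\end{document}
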